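# Cooperation on Resources Is All-or-Nothing for Any Number of Competing Service Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study service providers that bargain over how much of a resource to acquire and how to divide it, and then compete in prices. Lotfi, Chen and Sarkar showed that two providers facing linear demand give the whole resource to one of them. We prove this all-or-nothing property for any number of providers and any log-concave distribution of independent, identically distributed user tastes, with or without an outside option. We assume that quality is linear in the resource, that lump-sum payments are allowed, and that the providers are identical except that one may have a prior advantage. Under these assumptions, giving everything to one provider maximizes the equilibrium industry profit. If the taste density is positive, continuously differentiable and strictly log-concave, as with logit and probit demand, every allocation that shares the resource is strictly worse. The earlier proofs use convexity of the industry profit, which fails with three providers. We instead compare the marginal values of the two largest providers, using two one-dimensional inequalities for log-concave densities.

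## I. Introduction

Mobile Network Operators (MNOs) lease spectrum and infrastructure to Mobile Virtual Network Operators (MVNOs), and then compete with them for End-Users (EUs). These Service Providers (SPs) thus cooperate on resources and compete on prices. A regulator who permits such agreements needs to know whether they spread the resource among the SPs or concentrate it.

Lotfi, Chen and Sarkar [1] answered this for one MNO and one MVNO with uniformly distributed EUs. In their Nash Bargaining Solution (NBS), the MVNO takes all of the resource or none of it. The later papers [2], [3] add prior preferences between the SPs. The bargaining analysis in [3] still has two SPs and linear demand, and it lists an arbitrary number of SPs and non-uniform EUs as open directions. In these works the joint profit is a convex quadratic function of the allocation. They therefore leave open whether concentration is caused by price competition or by linear demand.

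Related results are known for other market structures. With Cournot competition, unequal treatment of identical firms can raise industry profit [4], and an industry-optimal allocation of capacity can be asymmetric [5]. Rey and Salant [6] study the allocation of an essential input in a duopoly. The link between joint profit and increasing dominance in duopoly is developed in [7]. For the random utility model of Perloff and Salop [8], which we use, log-concavity is known to give existence, uniqueness and monotonicity of the price equilibrium [9], [10], and margins are ranked by quality [11]. We know of no result that identifies the profit-maximizing allocation in this model for general tastes and an arbitrary number of firms.

We solve that problem for symmetric SPs with i.i.d. log-concave tastes and quality linear in the resource. Industry profit is maximized when one SP holds everything, whether or not EUs have an outside option (Theorem 2). For regular densities, defined below, no other allocation is optimal. Hence bargaining concentrates the resource, whatever the bargaining powers and the cost of investment.

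With three or more SPs there is a difficulty that two SPs do not have. A transfer between two SPs can make the others cut their prices, and this lowers industry profit. The profit need not even be quasi-convex in the allocation (Section V). The main step of the proof bounds the loss from these price cuts by the gains among the SPs that hold resources.

Section II presents the model. Section III solves the game by backward induction, using a comparison theorem that is proved in Section IV. Section V describes the outcome, and Section VI concludes.

## II. Model

**SPs:** There are $n\ge2$ SPs with a common cost per subscriber. They acquire a total resource $I\ge0$, chosen from a given feasible set, at an arbitrary cost $C(I)$. SP$_i$ uses $I_i\ge0$ of it, where $\sum_iI_i=I$. Her quality net of the subscriber cost is $v_i=v^*+I_i$. She chooses a margin $p_i\ge0$, which is her access fee minus the subscriber cost.

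**EUs:** There is a unit mass of EUs. An EU who joins SP$_i$ obtains
$$x_i+\varepsilon_i,\qquad x_i=v_i-p_i .$$
The tastes $\varepsilon_1,\dots,\varepsilon_n$ are independent, with a common log-concave density $f$ and distribution function $F$. An EU who joins no SP obtains $u_0$. We take $u_0=0$ if there is an outside option and $u_0=-\infty$ otherwise.

As in [1], dividing a fixed total shifts the comparison between SPs additively. The i.i.d. tastes replace the Hotelling line of [1], and $u_0$ replaces its additional linear demand.

**Definition 1.** The density $f$ is *regular* if it is positive and $C^1$ on $\mathbb R$, and $\varphi=-f'/f$ is strictly increasing.

The Gumbel (logit), normal (probit) and logistic densities are regular. The uniform and exponential densities are log-concave but not regular.

**Game formulation:**

1. The SPs bargain over $(I_1,\dots,I_n)$ and lump-sum payments.
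2. The SPs choose their margins simultaneously, in pure strategies.
3. Each EU chooses her best option.

## III. Equilibrium Analysis

We take $f$ to be regular unless stated otherwise. Integrals without limits are over $(u_0,\infty)$.

### Stage 3

Write $f_i(u)=f(u-x_i)$, and define $F_i$ and $\varphi_i$ in the same way. Put $\rho_i=f_i/F_i$ and $H=\prod_iF_i$. Each $\rho_i$ is strictly decreasing. If $x_i\ge x_l$, then $\rho_i\ge\rho_l$ and $\varphi_i\le\varphi_l$.

For a weight $g\ge0$, let $\langle a\rangle_g=\int ag/\int g$. We use Chebyshev's integral inequality in three forms.

- **(C1)** If $a$ and $\tilde g/g$ are nondecreasing, then $\langle a\rangle_{\tilde g}\ge\langle a\rangle_g$. The inequality reverses if one of the two is nonincreasing instead.
- **(C2)** For a fixed log-concave $g$, the mean $\langle\varphi_i\rangle_{f_ig}$ is nonincreasing in $x_i$. This follows from (C1) after substituting $\varepsilon=u-x_i$.
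- **(C3)** Let $G$ be a product of some of the $F_l$. For $g>0$ vanishing at $\pm\infty$, put
$$R_G(g)=\langle-g'/g\rangle_{gG}=\frac{(gG)(u_0)+\int gG'}{\int gG}.$$
If $\tilde g/g$ is nondecreasing, then $R_G(\tilde g)\le R_G(g)$. Indeed, $G'/G$ is nonincreasing, and $\tilde g/g$ is smallest at $u_0$.

The fraction of EUs with SP$_i$ is $Q_i=\int\rho_iH$. For $l\ne i$, define
$$w_{il}=\int\rho_i\rho_lH,\qquad\varphi_{il}=\langle\varphi_i\rangle_{\rho_i\rho_lH}.$$
Thus $w_{il}=w_{li}$ is the density of EUs who are indifferent between SP$_i$ and SP$_l$ as their best option.

If there is an outside option, we give it the index $0$ and put $w_{i0}=(\rho_iH)(u_0)$ and $\varphi_{i0}=\varphi_i(u_0)$. Sums over $l\ne i$ then include $l=0$. Otherwise we put $w_{i0}=0$.

Write $\partial_i=\partial/\partial x_i$. Integration by parts gives
$$P_i:=\partial_iQ_i=\int\varphi_i\rho_iH=\sum_{l\ne i}w_{il}.$$
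These functions are $C^1$ in $x$, because $f$ is bounded and $f'$ is continuous and integrable. Define
$$p_i(x)=Q_i/P_i,\qquad b_{il}=1-p_i(x)\varphi_{il}.$$

**Lemma 1.** *We have $b_{il}>0$, and*
$$\partial_lp_i=-\frac{w_{il}b_{il}}{P_i}\quad(l\ne i,\ l\ge1),\qquad\partial_ip_i=\sum_{l\ne i}\frac{w_{il}b_{il}}{P_i}.\tag{1}$$
*If $x_i>x_l$, then $Q_i>Q_l$, $p_i>p_l$, and $\varphi_{ij}\le\varphi_{lj}$ for every third provider $j$.*

*Proof.* We have $1/p_i=\langle\varphi_i\rangle_{\rho_iH}$. This exceeds $\varphi_{il}$, since $\varphi_i$ is strictly increasing and $\rho_l$ is strictly decreasing. It also exceeds $\varphi_i(u_0)$.

Formula (1) follows from $\partial_lQ_i=-w_{il}$, $\partial_lP_i=-w_{il}\varphi_{il}$ and $\partial_iP_i=\sum_{l\ne i}w_{il}\varphi_{il}$.

Both $Q_i$ and $p_i$ increase with $x_i$ and decrease with $x_l$. By (C2) and (C1), $\varphi_{ij}$ is nonincreasing in $x_i$ and nondecreasing in $x_l$. Interchanging $x_i$ and $x_l$ gives the last assertion. ∎

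### Stage 2

Lemma 1 and the next theorem are essentially known [9]–[11]. We include proofs in the form that we need.

**Theorem 1.** *For every log-concave $f$ and every $v\in\mathbb R^n$, a price equilibrium exists, and all equilibria give the same industry profit $\Pi(v)=\sum_ip_iQ_i$. If $f$ is regular, the equilibrium is the unique solution of $v=x+p(x)$, the function $\Pi$ is $C^1$, and the coordinates of $v$ and $x$ are ordered in the same way.*

*Proof.* Let $f$ be regular. The derivative of SP$_i$'s profit with respect to her margin $q$ is $P_i\,(p_i(x)-q)$. By (1), $p_i(x)$ decreases with $q$. Hence the equilibria are exactly the solutions of $v=x+p(x)$.

By (1), the Jacobian $J$ of $x\mapsto x+p(x)$ has negative off-diagonal entries and row sums at least $1$. So $J^{-1}$ is nonnegative, with row sums at most $1$. Hadamard's theorem states that a $C^1$ self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. This gives existence, uniqueness and differentiability. The ordering follows from Lemma 1.

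General log-concave densities are treated in Appendix B. ∎

Let $\lambda_i=\partial\Pi/\partial v_i$. This is the marginal value to the industry of a resource used by SP$_i$. Define
$$t_i=1-\lambda_i/Q_i,\qquad\sigma(p,t,z)=p+tp(1-pz),\qquad\sigma_{il}=\sigma(p_i,t_i,\varphi_{il}),\qquad\sigma_{0i}=0.$$
For $t\ge0$, the function $\sigma$ is nonincreasing in $z$. Where $pz\le1$, it is nondecreasing in $t$, and it is also nondecreasing in $p$ if $0\le t\le1$. By symmetry, SPs with equal $x_i$ have equal $\lambda_i$.

**Lemma 2.** *We have $t_k>0$ for all $k$, $\sum_k\lambda_k\ge0$, and*
$$\lambda_k=\sum_{l\ne k}w_{kl}(\sigma_{kl}-\sigma_{lk}).\tag{2}$$
*Equivalently,*
$$t_kp_k\sum_{l\ne k}w_{kl}(1+b_{kl})=\sum_{l\ne k}w_{kl}\sigma_{lk}.\tag{3}$$

*Proof.* Differentiate $\Pi(x+p(x))=\sum_ip_iQ_i$ with respect to $x_k$, and use $p_kP_k=Q_k$. This gives
$$\big[J^{\mathsf T}(Q-\lambda)\big]_k=\sum_{i\ne k,\ i\ge1}p_iw_{ik}>0 .$$
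Since $J^{-1}$ is nonnegative and invertible, $Q_k-\lambda_k>0$ for all $k$.

Substituting (1) and $Q_i-\lambda_i=t_ip_iP_i$ gives (3), which rearranges to (2). Summing (2) over $k$ leaves only the terms $w_{k0}\sigma_{k0}\ge0$. ∎

In particular, $\sigma_{il}\ge p_i$ for every provider $i$.

### Stage 1

Let $V(I)=\Pi(v^*+I,v^*,\dots,v^*)$. The following is our main result.

**Theorem 2 (All-or-nothing).** *Let $n\ge2$, let $f$ be any log-concave density, and let $u_0\in\{0,-\infty\}$. Every allocation with total $I$ satisfies*
$$\Pi(v^*+I_1,\dots,v^*+I_n)\le V(I).$$
*If $f$ is regular, the inequality is strict whenever two or more of the $I_i$ are positive.*

**Remark 1.** Suppose that one SP, say the MNO, has a prior advantage $a\ge0$ in popularity or subscriber cost. Theorem 2, applied with total $I+a$, shows that it is optimal to give her everything. For $n=2$ this covers arbitrary prior preferences and costs.

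The proof rests on the next theorem, which is proved in Section IV.

**Theorem 3.** *Let $f$ be regular and $x_1>x_2\ge\dots\ge x_n$. Suppose that $\lambda_2\ge0$, and that every $l\ge3$ satisfies $\lambda_l\ge\lambda_2$ or $x_l=x_n$. Then $\lambda_1>\lambda_2$.*

*Proof of Theorem 2.* Let $f$ be regular. Suppose that a maximizing allocation has at least two positive holdings, and order the SPs by their holdings.

The first-order conditions say that $\lambda_i=\max_l\lambda_l$ whenever $I_i>0$. This maximum is nonnegative by Lemma 2. Every SP with $I_l=0$ has $x_l=x_n$. If $I_1>I_2$, Theorem 3 now contradicts $\lambda_1=\lambda_2$. Hence every such maximizer has $\max_iI_i\le I/2$.

To break the tie, maximize $\Pi+\eta I_1$ over the allocations with $\max_iI_i\le2I/3$, where $\eta>0$. As $\eta\to0$, every limit point of these maximizers is a global maximizer of $\Pi$ with at least two positive holdings. So the added constraint is slack for small $\eta$.

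Fix such an $\eta$. By symmetry, $I_1$ is a largest holding. Order the other SPs by their holdings, so that $I_2>0$. The first-order conditions give
$$\lambda_1+\eta=\lambda_2=\max_l\lambda_l\ge0,$$
and $\lambda_l=\lambda_2$ for every $l\ge3$ with $I_l>0$. Since $\lambda_1\ne\lambda_2$, we have $x_1>x_2$. This contradicts Theorem 3.

The weak inequality for general $f$ follows by the approximation in Appendix B. ∎

## IV. The Marginal Value of Resources

We now prove Theorem 3. Choose the unit of money so that $p_2=1$. Then $Q_2=P_2$, and $\varphi_{1l},\varphi_{2l}\le1$ by Lemma 1.

### A. Comparing the Two Largest SPs

Put $d=x_1-x_2$ and $N=f_1F_2-f_2F_1>0$. We have
$$-N'=\varphi_1f_1F_2-\varphi_2f_2F_1 .$$
Both $N/f_1$ and $N/f_2$ are nondecreasing. Their derivatives are $F_1(f_2/f_1)(\varphi_2-\varphi_1)$ and $F_2(f_1/f_2)(\varphi_2-\varphi_1)$.

Let $\mathcal L$ consist of $3,\dots,n$, together with $0$ if there is an outside option. For $l\in\mathcal L$, put $\Delta_l=w_{1l}-w_{2l}$. For $l\ge3$, let $G_l=\prod_{i\ge3,\,i\ne l}F_i$. Then $\Delta_l=\int Nf_lG_l$, and we define
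$$\alpha_l=\frac{w_{1l}\varphi_{1l}-w_{2l}\varphi_{2l}}{\Delta_l}=\langle-N'/N\rangle_{Nf_lG_l},\qquad
\beta_l=\frac{w_{1l}\varphi_{l1}-w_{2l}\varphi_{l2}}{\Delta_l}=\langle\varphi_l\rangle_{Nf_lG_l}.$$
All the $\Delta_l$ are positive. We also put
$$\Delta Q=Q_1-Q_2,\qquad\Delta P=P_1-P_2=\sum_{l\in\mathcal L}\Delta_l,\qquad K=w_{12}(\varphi_{21}-\varphi_{12})\ge0,$$
$$\nu=\frac{\Delta P}{\Delta Q},\qquad\mu=\frac{2w_{12}\varphi_{12}+\sum_{l\in\mathcal L}w_{1l}\varphi_{1l}}{P_1+w_{12}},\qquad b=\sum_{l\ne2}\frac{w_{2l}b_{2l}}{P_2},\qquad D=\frac{w_{20}}{P_2}.$$
Since $\mu$ is an average of the $\varphi_{1l}$, we have $\mu\le1$. We have $\nu<1$, because
$$(p_1-1)P_1=(1-\nu)\Delta Q.\tag{4}$$

**Lemma 3.** *Let $n\ge3$ and $\beta=\beta_n$. Then:*

1. *$\alpha_l\le\varphi_{2l}$ and $\alpha_l\le\beta_l$ for $l\ge3$;*
2. *$\alpha_l+\beta_l\le2\beta$ for $l\ge3$;*
3. *$0\le D\le2\beta$ and $b\ge D(1-\beta)$. With an outside option, $\varphi_{20}\le\beta$.*

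*Proof.* 1) The first inequality follows from $\varphi_{1l}\le\varphi_{2l}$. The second follows from $-N'/N\le\varphi_2\le\varphi_l$.

2) By (C3),
$$\alpha_l+\beta_l=R_{G_l}(Nf_l)\le R_{G_l}(f_1f_l)=\langle\varphi_1+\varphi_l\rangle_{f_1f_lG_l}\le2\langle\varphi_l\rangle_{f_1f_lG_l}.$$
The ratio $G_n/G_l=F_l/F_n$ is nondecreasing. Using (C1), (C2) and (C1) in turn,
$$\langle\varphi_l\rangle_{f_1f_lG_l}\le\langle\varphi_l\rangle_{f_1f_lG_n}\le\langle\varphi_n\rangle_{f_1f_nG_n}\le\beta .$$

3) The ratios $N/f_2$ and $F_1/\rho_n$ are nondecreasing. By (C1) and (C3),
$$2\beta\ge\langle\varphi_2+\varphi_n\rangle_{f_2f_nG_n}=R_{G_n}(f_2f_n)\ge R_{G_n}(f_2F_1F_n)\ge w_{20}/Q_2=D .$$
With an outside option, $\beta\ge\varphi_n(u_0)\ge\varphi_{20}$, and so $b\ge Db_{20}\ge D(1-\beta)$. Without one, $D=0$. ∎

The next lemma involves only a log-concave density and one of its translates. It is proved in Appendix A.

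**Lemma 4.** *Let $c>0$ and $\gamma=1-e^{-cd}$. Define*
$$\bar N(u)=\int_u^\infty N,\qquad k(u)=\int_u^\infty f_1f_2(\varphi_2-\varphi_1),\qquad U(u)=\int_u^\infty f_1f_2(\varphi_1-c).$$
*At every point of $\mathbb R$,*
$$N(\varphi_2-2c)+c^2\bar N+k\ge0,\tag{5}$$
$$2\gamma U-k\le\min\{cN,\ N(\varphi_2-c)-\gamma f_1F_2(\varphi_1-c)\}.\tag{6}$$

Averaging these inequalities over the best option other than SP$_1$ and SP$_2$ gives the estimate that controls price cuts.

**Lemma 5.** *Let $n\ge3$ and $c\in\{\nu,\mu\}$, and suppose that $c>\beta$. Then*
$$K+\sum_{l\ge3}\Delta_l\min\{\beta_l-c,\,1\}\ge0 .$$

*Proof.* Note that $0<c\le1$. Let $G$ equal $\prod_{l\ge3}F_l$ on $[u_0,\infty)$, and zero below $u_0$. The measure $dG$ is the sum of the measures $f_lG_l\,du$ on $(u_0,\infty)$ and, if there is an outside option, an atom at $u_0$. Integrals against $dG$ include this atom. By Fubini's theorem,
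$$\int N\,dG=\Delta P,\quad\int\bar N\,dG=\Delta Q,\quad\int k\,dG=K,\quad\int U\,dG=w_{12}(\varphi_{12}-c).$$

*Case $c=\nu$.* We have
$$N\min\{\varphi_2-c,\,c\}+k\ge c(N-c\bar N).$$
This is (5) when $\varphi_2\le2c$, and it is immediate otherwise. Integrate it against $dG$. The right side gives $0$. On the left, $k$ contributes $K$. Provider $l$ contributes at most $\Delta_l\min\{\beta_l-c,c\}$, since $\varphi_2\le\varphi_l$. The atom contributes at most $\Delta_0(\varphi_{20}-c)\le0$.

*Case $c=\mu$.* The definition of $\mu$ gives
$$-K=\int\big[\gamma f_1F_2(\varphi_1-c)+2\gamma U-k\big]\,dG .$$
By the second bound in (6), provider $l$ contributes at most $\Delta_l(\beta_l-c)$, and the atom contributes at most $0$. By the first bound, provider $l$ also contributes at most
$$\gamma w_{1l}(\varphi_{1l}-c)+c\Delta_l .$$
It remains to show that this is at most $\Delta_l$. That is clear if $\varphi_{1l}\le c$.

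Suppose that $\varphi_{1l}>c$. The derivative $\partial_1\log w_{1l}=\varphi_{1l}$ is nonincreasing in $x_1$. Lowering $x_1$ to $x_2$ therefore shows that
$$w_{2l}\le\int f_2F_2f_lG_l\le e^{-cd}w_{1l}.$$
Thus $\gamma w_{1l}\le\Delta_l$, and the claim follows from $\varphi_{1l}\le1$. ∎

### B. Proof of Theorem 3

Suppose, for a contradiction, that $\lambda_1\le\lambda_2$. Put
$$\theta=\lambda_2/Q_1,\qquad t=1-\theta,\qquad s(z)=\sigma(1,t,z)=1+t(1-z).$$
Split $\{3,\dots,n\}$ into $\mathcal H=\{l\ge3:\lambda_l\ge\lambda_2\}$ and its complement $\mathcal N$. Then
$$0<t_2\le t\le\min\{1,t_1\},\qquad t_l\le t_2\quad(l\in\mathcal H).$$
All members of $\mathcal N$ have $x_l=x_n$. If $\mathcal N$ is nonempty, it contains $n$.

**Step (i): Decomposition.** By (2),
$$\lambda_1-\lambda_2=2w_{12}(\sigma_{12}-\sigma_{21})+\sum_{l\in\mathcal L}A_l,\tag{7}$$
where
$$A_l=w_{1l}(\sigma_{1l}-\sigma_{l1})-w_{2l}(\sigma_{2l}-\sigma_{l2}).$$
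Since $t_1\ge t>0$ and $b_{1l}>0$,
$$\sigma_{1l}\ge\sigma(p_1,t,\varphi_{1l})=s(\varphi_{1l})+(p_1-1)(1-t\varphi_{1l}+tb_{1l})>s(\varphi_{1l})+(p_1-1)(1-t\varphi_{1l}).$$
Also,
$$\sigma_{2l}=s(\varphi_{2l})-(t-t_2)b_{2l}.$$
Let $\bar A_l$ be obtained from $A_l$ by replacing $\sigma_{1l}$ and $\sigma_{2l}$ with $s(\varphi_{1l})$ and $s(\varphi_{2l})$. Then $A_l\ge\bar A_l$, and the first term of (7) is positive. Using (4) and $(t-t_2)P_2=\theta\Delta Q$, we obtain
$$\lambda_1-\lambda_2>\Delta Q\big[(1-\nu)(1-t\mu)+\theta b\big]+2tK+\sum_{l\in\mathcal L}\bar A_l.\tag{8}$$

With an outside option, $\bar A_0\ge0$, because $w_{10}\ge w_{20}$ and $\varphi_{10}\le\varphi_{20}\le1$. For $l\ge3$, the fact that $\sigma$ is affine in $z$ gives
$$\bar A_l=\Delta_l\big[s(\alpha_l)-\sigma(p_l,t_l,\beta_l)\big].$$
For $l\in\mathcal H$, monotonicity of $\sigma$ gives $\sigma(p_l,t_l,\beta_l)\le s(\min\{\beta_l,1\})$. By Lemma 3,
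$$\bar A_l\ge t\Delta_l\big(\min\{\beta_l,1\}-\alpha_l\big)\ge0\qquad(l\in\mathcal H).\tag{9}$$
Since (7) is nonpositive, $\mathcal N$ must be nonempty and $\bar A_n\le A_n<0$.

**Step (ii): The loss from $\mathcal N$.** Write $p=p_n\le1$, $\tau=t_np$ and $\alpha=\alpha_n$. We claim that
$$\tau\le s(\alpha).\tag{10}$$
This is clear if $\tau\le p$, so suppose that $\tau>p$. Put $\Omega_i=\sigma_{in}-\sigma_{ni}$. Equation (2) for SP$_n$ reads
$$(\tau-p)P_n=\sum_{i\ne n}w_{ni}\Omega_i .$$
Hence some $i$ has $\Omega_i\ge\tau-p>0$. This $i$ is not $0$, and by symmetry it is not in $\mathcal N$.

If $i=1$, then $A_n=w_{1n}\Omega_1-w_{2n}\Omega_2<0$ implies $\Omega_2>\Omega_1$. We may therefore take $i\in\mathcal H\cup\{2\}$. For such an $i$ we have $p_i\le1$, $t_i\le t$ and $\varphi_{in}\ge\varphi_{2n}$. Since $\sigma_{ni}\ge p$,
$$\tau\le\sigma_{in}\le s(\varphi_{2n})\le s(\alpha).$$
This proves (10).

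Next,
$$0<-\bar A_n/\Delta_n=p+\tau(1-p\beta)-s(\alpha).$$
Since $s(\alpha)\ge1\ge p$, this forces $1-p\beta>0$. By (10),
$$0<-\bar A_n/\Delta_n\le p\big(1-\beta s(\alpha)\big).$$
Together with Lemma 3, this gives $0\le\beta<1$. Put $\xi=1-\beta$. Since $\alpha\le\beta$,
$$-\bar A_n/\Delta_n\le p\big(1-\beta s(\beta)\big)=p\xi(\theta+t\xi).$$

Define
$$c=\max\{\nu,\mu\},\qquad m=1-c,\qquad\Delta_{\mathcal N}=\sum_{l\in\mathcal N}\Delta_l,\qquad\Gamma=\frac{2tK+\sum_{l\in\mathcal H}\bar A_l}{\Delta_{\mathcal N}}\ge0 .$$
We have $\Delta_{\mathcal N}\le\Delta P\le\Delta Q$. Hence (8) yields
$$0\ge\frac{\lambda_1-\lambda_2}{\Delta_{\mathcal N}}>m(\theta+tm)+\theta b+\Gamma-p\xi(\theta+t\xi).\tag{11}$$
This is impossible if $\xi\le m$. So $\xi>m$, which means $c>\beta$.

**Step (iii): The gain from the other SPs.** We claim that
$$\Gamma\ge t\kappa(\xi-m),\qquad\text{where }\kappa=\min\{2,\ 1+2\xi-m\}.\tag{12}$$
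Let $e_l=\min\{\beta_l-c,1\}$. Lemma 5 gives
$$K+\sum_{l\in\mathcal H}\Delta_le_l\ge\Delta_{\mathcal N}(\xi-m).$$
By (9), it suffices to show that $\min\{\beta_l,1\}-\alpha_l\ge\kappa e_l$ whenever $e_l>0$. We use $\alpha_l\le2\beta-\beta_l$ from Lemma 3.

If $\beta_l\le1$, then
$$\beta_l-\alpha_l\ge2(\beta_l-\beta)\ge2e_l .$$
If $\beta_l>1$, then $1-2\beta+c\ge0$ and $e_l\le1$ give
$$1-\alpha_l\ge(1-2\beta+c)+e_l\ge(2-2\beta+c)e_l=(1+2\xi-m)e_l .$$
This proves (12).

**Step (iv): The gain covers the loss.** We have $p\xi^2-m^2\le(\xi-m)(m+p\xi)$. So (11) and (12) imply
$$\theta X>t(\xi-m)(\kappa-m-p\xi)\ge0,\qquad\text{where }X=p\xi-m-b.\tag{13}$$
In particular, $X>0$.

Put $r=p(1-D)\in[0,1]$. From $b\ge D\xi$ we get
$$0<X\le r\xi-m\le r(\xi-m).$$
Thus $r>m$. From $D\le2(1-\xi)$ we get $r\ge p(2\xi-1)\ge2p\xi-1$. These two lower bounds give
$$1+2p\xi-r\le\kappa .$$
Finally, $\sigma_{l2}\ge p$ for every provider $l\ne2$. Equation (3) with $k=2$ therefore gives $r\le t_2(1+b)\le t(1+b)$. Since $X>0$,
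$$\frac{\theta r}{t}=\frac rt-r\le1+b-r<1+p\xi-m-r\le\kappa-m-p\xi .$$
Hence
$$\theta X\le\theta r(\xi-m)\le t(\xi-m)(\kappa-m-p\xi),$$
which contradicts (13). ∎

## V. The Outcome of the Game

Let the SPs have positive bargaining powers $a_i$ that sum to one, and fixed disagreement payoffs $\pi_i^0$. The NBS maximizes $\prod_i(\pi_i-\pi_i^0)^{a_i}$ over feasible payoffs $\pi_i\ge\pi_i^0$.

With lump-sum payments, the weighted AM–GM inequality reduces this problem in the same way as in [1], [3]. The SPs maximize the aggregate excess profit
$$\Pi-C(I)-\sum_i\pi_i^0,$$
and SP$_i$ receives the fraction $a_i$ of it. We assume that this maximum is attained and positive.

**Corollary 1.** *For every log-concave $f$, the NBS is attained by choosing $I^*$ to maximize $V(I)-C(I)$ and giving all of it to one SP. If $f$ is regular, then in every bargaining solution at most one SP holds resources, and $I^*$ is no larger than any first-best investment.*

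*Proof.* The statements about the allocation follow from Theorem 2.

First-best welfare before investment cost is $\mathbb E\max\{u_0,\max_i(v_i+\varepsilon_i)\}$. This is convex and symmetric in $v$. So its maximum $W(I)$ over allocations is also attained by giving everything to SP$_1$. At that allocation $p_1\ge p_l>0$ for all $l$, and so
$$W'(I)=Q_1(v)\ge Q_1(v-p)>\lambda_1=V'(I).$$
Thus $W-V$ is strictly increasing. Hence no maximizer of $V-C$ exceeds a maximizer of $W-C$. ∎

Without an outside option, we can also identify the worst allocation.

**Theorem 4.** *If $f$ is log-concave and there is no outside option, the equal split minimizes $\Pi$.*

*Proof.* Let $f$ be regular, and let $i^*$ be the SP that an EU chooses. By the Cauchy–Schwarz inequality,
$$\Pi=\sum_i\frac{Q_i^2}{P_i}\ge\frac1{\sum_iP_i}=\frac1{\mathbb E\,\varphi(\varepsilon_{i^*})}\ge\frac1{\mathbb E\max_i\varphi(\varepsilon_i)} .$$
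Both inequalities are equalities at the equal split. The general case follows from Appendix B. ∎

**Remark 2 (Convexity fails).** Take $n=3$, exponential tastes of mean one, and no outside option. Then
$$P_i=Q_i-\Pr\Big(\max_{l\ne i}(x_l+\varepsilon_l)<x_i\Big).$$
So $p_i>1$ if $x_i$ is strictly the largest coordinate, and $p_i=1$ otherwise. For $I>0$, the allocations $(I/2,I/2,0)$ and $(I/2,0,I/2)$ both give $\Pi=1$. Their midpoint gives $\Pi>1$. Thus $\Pi$ is not quasi-convex, and a more unequal allocation can be less profitable.

## VI. Conclusion

The all-or-nothing outcome found in [1] holds for any number of SPs and for all i.i.d. log-concave tastes, with or without an outside option. The result assumes that quality is linear in the resource and that at most one SP has a prior advantage. In this setting, with a regular density, bargaining never leads to shared use of the resource. We have not settled the case of three or more SPs with arbitrary distinct costs, nor the cases of correlated tastes or diminishing returns to the resource.

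## Appendix A: Proof of Lemma 4

Put
$$\Phi=F_2-F_1>0,\qquad h=\frac{f_1-f_2}{\Phi},\qquad\psi=\frac1d\log\frac{f_1}{f_2}.$$
Both $h(u)$ and $\psi(u)$ are averages of $\varphi$ over $[u-x_1,u-x_2]$. So both lie in $[\varphi_1,\varphi_2]$. We also have
$$\Phi'=-h\Phi,\qquad\psi'=\frac{\varphi_2-\varphi_1}d,\qquad N=(f_1-f_2)F_2+f_2\Phi=(f_1-f_2)F_1+f_1\Phi .$$

**Part A: Proof of (5).** Since $N=-(F_2\Phi)'+2f_2\Phi$, we have $\bar N=F_2\Phi+2\int_u^\infty f_2\Phi$. Replacing $\varphi_2$ by $h$ shows that the left side of (5) is at least
$$F_2\Phi(h-c)^2+Z,\qquad\text{where }Z=f_2(f_1-f_2-2c\Phi)+2c^2\int_u^\infty f_2\Phi+k .$$
Let $q=(c-h)\Phi=c\Phi-f_1+f_2$ and $q_+=\max\{q,0\}$. Since $F_2\ge\Phi$, it suffices to show that $q_+^2+Z\ge0$.

Differentiation gives
$$q'=(c-\varphi_2)f_2-(c-\varphi_1)f_1,\qquad Z'=-2q(c-\varphi_2)f_2 .$$
Therefore
$$(q_+^2+Z)'=\begin{cases}-2q(c-\varphi_1)f_1,&q\ge0,\\-2q(c-\varphi_2)f_2,&q\le0.\end{cases}$$
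In the first case $c\ge h\ge\varphi_1$. In the second case $c\le h\le\varphi_2$. So $q_+^2+Z$ is nonincreasing. It tends to $0$ at $+\infty$, and hence it is nonnegative.

**Part B: Proof of (6).** Let $\omega=\gamma/(cd)\in(0,1)$, and define
$$y(z)=\begin{cases}-\omega\big(1-e^{-(c-z)d}\big),&z\le c,\\\gamma(1-c/z),&z\ge c.\end{cases}$$
This function is bounded, increasing and $C^1$. It satisfies
$$y\le\gamma,\qquad y'/d\le\min\{1,\,1+y\},\qquad zy(z)\ge\gamma(z-c).\tag{14}$$
For $z\ge c$, these follow directly from the formula. For $z\le c$, use $y'/d=\omega+y$ and $zy\ge cy\ge\gamma(z-c)$.

Put $Y=f_1f_2\,y(\psi)$. With $y$ and $y'$ evaluated at $\psi$, differentiation gives
$$-\frac{(Y+k-2\gamma U)'}{f_1f_2}=(\varphi_2-\psi)\Big(1+y-\frac{y'}d\Big)+(\psi-\varphi_1)\Big(1-y-\frac{y'}d+2\gamma\Big)+2\big[\psi y-\gamma(\psi-c)\big].$$
All three terms are nonnegative by (14). The function $Y+k-2\gamma U$ tends to $0$ at $+\infty$, so
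$$2\gamma U-k\le Y .$$
It remains to prove that $Y\le cN$ and $Y\le B$, where
$$B=N(\varphi_2-c)-\gamma f_1F_2(\varphi_1-c).$$

*Case $\psi\ge c$.* Here $f_1-f_2\ge\gamma f_1$. Log-concavity gives $f(u-x_1+z)\ge f_1e^{-\psi z}$ for $0\le z\le d$. Hence $\Phi\ge df_2$ and $\Phi\ge\gamma f_1/\psi$. The first bound gives
$$cN\ge cf_1\Phi\ge cdf_1f_2\ge\gamma f_1f_2\ge Y .$$
The second bound, together with $N\ge\gamma f_1F_2+f_2\Phi$, gives
$$B\ge f_2\Phi(\varphi_2-c)\ge\gamma f_1f_2(\psi-c)/\psi=Y .$$

*Case $\psi<c\le\varphi_2$.* Here $Y\le0\le cN$. Also $B\ge0$, because $\varphi_1<c\le\varphi_2$.

*Case $\varphi_2<c$.* Again $Y\le0\le cN$. Since $\varphi_1\le\varphi_2$ and $f_2\ge e^{-cd}f_1$,
$$B\ge(c-\varphi_2)\big(f_2F_1-e^{-cd}f_1F_2\big)\ge-(c-\varphi_2)f_1e^{-cd}\Phi .$$
Log-concavity gives $f(u-x_2-z)\le f_2e^{\varphi_2z}$. By Chebyshev's inequality for two oppositely monotone functions,
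$$e^{-cd}\Phi\le f_2\int_0^de^{-(c-\varphi_2)z}e^{-c(d-z)}\,dz\le f_2\,\omega\,\frac{1-e^{-(c-\varphi_2)d}}{c-\varphi_2}.$$
Thus $B\ge f_1f_2\,y(\varphi_2)\ge Y$. ∎

## Appendix B: General Log-Concave Densities

Let $f$ be log-concave. Convolve it with a centered normal density of variance $\delta$, multiply by $e^{-\delta\varepsilon^2}$, and normalize. Convolution preserves log-concavity, so the resulting density $f_\delta$ is regular. As $\delta\to0$, $f_\delta\to f$ in $L^1$. Hence the demand functions converge uniformly.

**Existence.** Order the SPs so that $v_1\ge\dots\ge v_n$. In the equilibrium for $f_\delta$ we have $x_i\ge x_n$, and so $p_i\le p_n+v_1-v_n$.

The function $p_n(x)$ increases when every $x_i$ is lowered to $x_n$. By (C1), it increases again when the outside option is removed. Therefore
$$p_n\le\Big(n(n-1)\int_{\mathbb R}f_\delta^2F_\delta^{\,n-2}\Big)^{-1}.$$
By Fatou's lemma, this stays bounded as $\delta\to0$. So the equilibria have limit points. Each limit point is an equilibrium for $f$, since the demands converge uniformly.

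**Uniqueness of the profit.** Let $\mathbf e_i$ be the $i$th unit vector. Suppose that $x_i'\le x_i$, and that $x_l'-x_i'\ge x_l-x_i$ for all $l$. For a regular density, (1) and $\partial_i\log Q_i=1/p_i$ give
$$Q_i(x'+z\mathbf e_i)\,Q_i(x)\ge Q_i(x+z\mathbf e_i)\,Q_i(x')\qquad(z>0).\tag{15}$$
By passing to the limit, (15) holds for $f$ as well.

An SP with zero equilibrium profit has zero demand at every nonnegative margin. Resetting her margin to zero changes no demand, and it does not raise the payoff of any rival's deviation. So we may assume that each SP has either positive profit, or zero margin and zero demand.

Suppose that $p\ne p'$ are two such equilibria, with $x=v-p$ and $x'=v-p'$. After interchanging them if necessary, choose $i$ with
$$p_i'-p_i=\max_l(p_l'-p_l)>0 .$$
Then $Q_i(x)\ge Q_i(x')>0$ and $p_i>0$. For small $z>0$,
$$\frac{p_i'}{p_i'-z}\ge\frac{Q_i(x'+z\mathbf e_i)}{Q_i(x')}\ge\frac{Q_i(x-z\mathbf 1+z\mathbf e_i)}{Q_i(x-z\mathbf 1)}=\frac{Q_i(x)}{Q_i(x-z\mathbf e_i)}+O(z^2)\ge\frac{p_i+z}{p_i}+O(z^2).$$
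The first and last inequalities are the equilibrium conditions for SP$_i$. The second is (15), with $x-z\mathbf 1$ in place of $x$. The equality holds because $\|f-f(\cdot+z)\|_1=O(z)$ and $F$ is Lipschitz.

Letting $z\to0$ gives $p_i'\le p_i$, a contradiction.

Thus $\Pi(v)$ is well defined, and it is the limit of the industry profits for $f_\delta$. This completes the proofs of Theorems 1, 2 and 4. ∎
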